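# Every Continuous Function on a Cube Is an Optimal Cost of a Well-Posed Semialgebraic Hybrid System

Claude

*Autonomous unpublished manuscript*

**Abstract.** For hybrid systems that are outer and nominally inner well-posed, the finite horizon optimal cost is known to be continuous when the horizon avoids jump and termination times. We ask whether compact semialgebraic data force any further regularity, and show that they do not. Every continuous function on $[0,1]^k$ is the optimal cost of such a system along an affine family of initial conditions. The system has dimension $5k+61$, linear flow and jump maps, one bounded input, one jump, and a lower-dimensional flow set whose description uses one real constant. Rational coefficients suffice exactly when the function is lower semicomputable. Consequently, the class-$\mathcal K$ tolerance in the known approximation theorem for the optimal cost can be forced to decay arbitrarily fast, although a power suffices for single-valued polynomial flow maps. We also prove that nominal inner well-posedness of compact semialgebraic systems with rational coefficients is $\Pi^0_3$-complete, so that no first-order tangent cone test characterizes it.

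## 1 Introduction

Hybrid inclusions provide one language for systems with impacts, timers, switches, and resets [1]. Their optimal control has gained importance through model predictive control [2], where a finite horizon problem is solved repeatedly from measured states. The dependence of the optimal cost on the initial condition determines how measurement errors affect the computed value.

Altın and Sanfelice developed a qualitative theory of this dependence. Their notion of *nominal inner well-posedness* asks that each solution can be approximated from all nearby initial conditions. In [3] they give necessary and sufficient conditions for it that involve knowledge of solutions, and sufficient conditions that use tangent cones. In [4] they show that inner and outer well-posedness make the optimal cost continuous, and optimal solutions outer semicontinuous, at horizons that avoid jump and termination times. At other horizons, the cost is recovered by relaxing the final time by $\varepsilon$, provided the initial error is at most $\alpha(\varepsilon)$ for some class-$\mathcal K$ function $\alpha$.

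These results contain no rates. None can be expected for arbitrary continuous data, but models are usually written with finitely many polynomial inequalities. For such data one might hope that continuity improves to Hölder continuity, as it does for semialgebraic functions on compact sets.

Earlier work leaves this open. Value functions of certain analytic problems without singular minimizers are subanalytic [5], whereas Łojasiewicz and Sussmann found optimal costs that are not [6]. Every continuous feedback law solves a parametric convex program [7], but there the data are unrestricted convex objects. Collins identified obstructions to computing hybrid evolutions that stem from discontinuous dependence [8]. Escape times of computable differential equations can be noncomputable [9], and Lyapunov stability of polynomial vector fields is undecidable [10]. To our knowledge, it has not been asked which optimal costs are compatible with finitely described data *and* continuous dependence of solutions at every initial condition.

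### 1.1 Problem Formulation and Contributions

Consider a hybrid system $\mathcal H=(C,F,D,G)$ in $\mathbb R^n$,
$$
\dot x\in F(x)\quad x\in C,\qquad\qquad x^+\in G(x)\quad x\in D,
$$
with compact semialgebraic data, and a continuous semialgebraic terminal cost $V$. Let $\mathcal R(x_0,T,J)$ be the set of states reached from $x_0$ at ordinary time $T$ after $J$ jumps. The optimal cost is
$$
h(x_0,T,J):=\inf\{V(x):x\in\mathcal R(x_0,T,J)\},
$$
with $\inf\varnothing=\infty$. We ask which functions arise by restricting $h(\cdot,T,J)$ to a cube of initial conditions. The results are as follows.

1. Among bounded functions, exactly the lower semicontinuous ones arise. Under the hypotheses of the continuity theorem of [4], exactly the continuous ones arise. Rational coefficients add the single requirement of lower semicomputability (Theorem 10).
2. The set of optimal decisions can be prescribed together with the cost, as any mapping into a cube with closed graph and nonempty values (Theorem 11).
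3. The tolerance $\alpha$ admits no general lower bound (Theorem 12). For single-valued polynomial flow maps it can be taken to be a power (Proposition 13).
4. For rational coefficients, nominal inner well-posedness is $\Pi^0_3$-complete (Theorem 14).

In the first item, the dynamics can always be taken to be
$$
\begin{gathered}
\dot p=0,\quad \dot s=q,\quad \dot q=0,\quad \dot\xi_0=\xi_1,\ \dots,\ \dot\xi_{N-1}=\xi_N,\quad \dot\xi_N\in[-1,1],\\
(p,s,q,\xi)^+=(p,s,0,0),
\end{gathered}\tag{1}
$$
with a cost that is affine in $s$. The prescribed function enters through $C$ and $D$.

Several ingredients are classical. We use the simulation of Turing machines by piecewise affine maps [11], the storage of an infinite word in a real constant [12], the compression of an infinite computation into finite time [13], and generic reconstruction of a state from derivatives of one output [14]. The main difficulty is that a semialgebraic flow set containing the intended computation also contains corrupted configurations, and inner well-posedness must hold at these too. We handle them by a continuous restart mechanism. The need to control all configurations is familiar from Hooper's immortality problem [15].

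### 1.2 Organization of the Paper

Section 2 fixes terminology, and Section 3 derives necessary properties of the optimal cost. Section 4 contains the construction and the realization theorems. Section 5 treats rates and tests for inner well-posedness. Section 6 gives examples.

## 2 Preliminaries

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, the closed unit ball is $\mathbb B$, and $\operatorname{con}$ denotes the convex hull. We write $P:=[0,1]^k$.

### 2.1 Hybrid Inclusions: Solutions and Well-Posedness

Solutions $x(t,j)$, hybrid time domains, and graphical convergence are as in [1]. Solutions need not be maximal. A *flow* is a solution without jumps.

**Definition 1.** The system $\mathcal H$ is *compact semialgebraic* if $C$, $D$, and the graphs of $F|_C$ and $G|_D$ are compact semialgebraic sets, $F(x)$ is nonempty and convex on $C$, and $\varnothing\ne G(x)\subset C\cup D$ on $D$.

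All systems below are of this type. They satisfy the hybrid basic conditions and are therefore *outer well-posed* [1, Theorem 6.30]: a graphical limit of uniformly bounded solutions of $\rho$-perturbations of $\mathcal H$, with constants $\rho\to0$, is a solution of $\mathcal H$. Since their solutions are bounded, the definition in [3] takes the following form.

**Definition 2.** The system $\mathcal H$ is *nominally inner well-posed* if, for every solution $x$ with closed domain and every sequence in $C\cup D$ converging to $x(0,0)$, there are solutions from the points of this sequence that converge graphically to $x$.

We call $(x_0,T,J)$ *regular* if $\mathcal R(x_0,T,J)$ is nonempty and each of its points equals $x(T,J)$ for a maximal solution $x$ from $x_0$ for which $T$ is neither a jump time nor the terminal ordinary time. This is the assumption on solutions made in [4, Section 4.2].

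### 2.2 Semialgebraic Sets and Computability

A semialgebraic set or map is *rational* if it can be defined with rational coefficients. By the Tarski–Seidenberg theorem, first-order formulas over the real field define semialgebraic sets, and the truth of such sentences with rational coefficients is decidable. For this and for semialgebraic dimension, see [16].

A lower semicontinuous $\varphi:P\to\mathbb R$ is *lower semicomputable* if a Turing machine enumerates the pairs $(B,\gamma)$ with $B\subset P$ a closed rational box, $\gamma\in\mathbb Q$, and $\gamma<\min_B\varphi$. By compactness, the limit of a computable nondecreasing sequence of continuous rational semialgebraic functions has this property.

A set of integers $e$ is $\Pi^0_3$ if it is defined by a formula $\forall i\,\exists j\,\forall l\ A(e,i,j,l)$ with $A$ decidable. It is *complete* if every $\Pi^0_3$ set reduces to it by a computable map.

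## 3 Background on Well-Posed Semialgebraic Hybrid Systems

Let $x$ be a solution with domain $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$. Its *$m$-sample* is the vector $\Theta$ with entries
$$
\Delta_j=t_{j+1}-t_j,\qquad \Theta_{j,i}=x(t_j+i\Delta_j/m,\,j),\qquad 0\le j\le J,\ \ 0\le i\le m.
$$
Let $\Sigma_{J,m}$ be the set of all such samples, and let $M$ be a rational bound for $|F|$ on $C$.

**Lemma 3.** *The set $\Sigma_{J,m}$ is the intersection of a decreasing sequence of closed semialgebraic sets $\Sigma^l_{J,m}$. If $\mathcal H$ is rational, formulas for them can be computed from $\mathcal H,J,m,l$.*

**Proof.** Let $A_m$ consist of the vectors with $\Delta_j\ge0$ and $\Theta_{j,i}\in C\cup D$ that satisfy two conditions. First, $\Theta_{j,m}\in D$ and $\Theta_{j+1,0}\in G(\Theta_{j,m})$ for $j<J$. Second, for each $j$, either $\Delta_j=0$ and the points $\Theta_{j,i}$ coincide, or these points lie in $C$ and
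$$
\Theta_{j,i+1}-\Theta_{j,i}\in\tfrac{\Delta_j}{m}\operatorname{con}F\big(C\cap(\Theta_{j,i}+\tfrac{M\Delta_j}{m}\mathbb B)\big),\qquad i<m.
$$
By Carathéodory's theorem, $A_m$ is closed and semialgebraic. It contains $\Sigma_{J,m}$. Let $\Sigma^l_{J,m}$ be the set of vectors that, for each $l'\le l$, can be completed to an element of $A_{ml'}$ by inserting intermediate points. It is closed because $C\cup D$ is compact.

Suppose that $\Theta$ lies in all these sets. The polygonal interpolants of its completions share one domain, are $M$-Lipschitz in $t$, and solve $\rho$-perturbations of $\mathcal H$ with $\rho\to0$. A subsequence converges uniformly to a solution whose sample is $\Theta$. ∎

**Lemma 4.** *The system $\mathcal H$ is nominally inner well-posed if and only if, for all $J$ and $m$, the mapping $x_0\mapsto\{\Theta\in\Sigma_{J,m}:\Theta_{0,0}=x_0\}$ is inner semicontinuous relative to $C\cup D$.*

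**Proof.** Let $x$ have terminal time $(T,J)$, and let $x_i\to x$ graphically. For large $i$, truncate $x_i$ at a time $(T_i,J)$ with $T_i\to T$. Any cluster point $t$ of the $j$-th jump times satisfies $(t,j-1),(t,j)\in\operatorname{dom}x$. Thus the jump times converge, and so do the sampling times. Graphical convergence and boundedness then give convergence of the samples. This proves necessity.

Conversely, flows are $M$-Lipschitz, so solutions with close $m$-samples have Hausdorff-close graphs when $m$ is large. Hence every truncation of a solution $x$ to a compact domain can be approximated from all sufficiently close initial conditions. A diagonal argument over truncations exhausting $\operatorname{dom}x$ gives Definition 2. ∎

**Proposition 5.** *The following hold.*

*(a) The infimum defining $h$ is attained when finite, and $h$ is lower semicontinuous.*

*(b) If $\mathcal H$ is nominally inner well-posed, then $h$ is continuous at regular triples, relative to initial conditions in $C\cup D$.*

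*(c) If $\mathcal H$, $V$, $T$, and an affine map $\iota:P\to C\cup D$ are rational, and $h(\iota(\cdot),T,J)$ is finite, then this function is lower semicomputable.*

**Proof.** Item (a) follows from closedness of $\Sigma_{J,1}$ and compactness of $C\cup D$.

For (b), regularity gives a solution $x$ with $V(x(T,J))=h(x_0,T,J)$ such that $T$ is interior, relative to $[0,\infty)$, to its $J$-th flow interval. Given initial conditions converging to $x_0$, take solutions $x_i\to x$ from them. If $T_i\to T$, then $(T_i,J)\in\operatorname{dom}x_i$ for large $i$ and $x_i(T_i,J)\to x(T,J)$. Thus $h$ is also upper semicontinuous.

For (c), consider the compact set of vectors $\Theta$ with points in $C\cup D$ such that $\Delta_j\ge0$, $\sum_j\Delta_j=T$, $\Theta_{0,0}\in\iota(B)$, and $V(\Theta_{J,1})\le\gamma$. The optimal cost exceeds $\gamma$ on $\iota(B)$ exactly when this set misses $\Sigma_{J,1}$, hence exactly when it misses some $\Sigma^l_{J,1}$. The latter is decidable for each $l$. ∎

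Items (a) and (b) are essentially in [4], and (c) is in the spirit of [8]. In [4], the labels "upper" and "lower" for the optimal cost are interchanged relative to the usual convention for a minimum. The continuity statement is unaffected.

## 4 Realization of the Optimal Cost and of Optimal Solutions

Fix a lower semicontinuous $\varphi:P\to[1,2]$. Other bounded functions reduce to this case by a rational affine rescaling of the cost. We construct flows along which the first jump becomes possible at time $\varphi(p)$. The constants are
$$
d:=k+9,\qquad \ell:=d+4,\qquad N:=4\ell+6,\qquad L:=3N+4.
$$

### 4.1 A Series Generated by a Continuous Map

**Lemma 6.** *Let $W:=[0,1]^d$. There are a continuous semialgebraic $\Gamma:P\times W\to W$ and a point $w^0\in W$ such that the last coordinates $z_i(p)$ of the iterates $w^i=\Gamma(p,w^{i-1})$ satisfy*
$$
\sum_{i\ge1}\frac{z_i(p)}{i}=\varphi(p)-1\qquad\forall p\in P.\tag{2}
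$$
*One can take $\Gamma$ rational and independent of $\varphi$, with only one coordinate of $w^0$ depending on $\varphi$. If $\varphi$ is lower semicomputable, one can instead compute rational $\Gamma$ and $w^0$ from an enumerating machine.*

**Proof.** Call $(\gamma,p',l)$ *valid* if $\gamma\in[0,1)$ and $p'\in[0,1)^k$ are dyadic, $l\in\mathbb N$, and $\varphi>1+\gamma$ on $\{p\in P:|p-p'|_\infty\le2^{-l}\}$. By lower semicontinuity, $\varphi-1$ is the supremum of zero and the functions $\gamma-2^l|p-p'|_\infty$ over valid triples.

Take registers $g_0,\dots,g_k,e,b\in[0,1]$, initially zero, and the following finite set of instructions:

- do nothing, or set all $g_j$ to zero;
- replace one $g_j$ by $g_j/2$ or $(g_j+1)/2$;
- replace $e$ by $|p-(g_1,\dots,g_k)|_\infty$ or by $\min\{1,2e\}$;
- replace $b$ by $\max\{b,g_0-e\}$.

For each valid triple, a finite word of instructions replaces $b$ by $\max\{b,\gamma-2^l|p-p'|_\infty\}$. Concatenate these words, inserting idle instructions as needed. The result is an infinite word, independent of $p$, along which $b_i\uparrow\varphi(p)-1$.

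Add registers $r,\bar b,z$, initially $1,0,0$, with the simultaneous updates
$$
r^+=r/(1+r),\qquad \bar b^+=\bar b+r(b-\bar b),\qquad z^+=b-\bar b.
$$
Then $r_i=1/(i+1)$ and $\bar b_i=(b_0+\dots+b_{i-1})/i\le b_i$. Hence $z_i\in[0,1]$ and $z_i/i=\bar b_i-\bar b_{i-1}$, which gives (2).

The word is produced by a nonhalting Turing machine whose control states are labeled by instructions. In general, a fixed machine reads the word from its tape. If $\varphi$ is lower semicomputable, a machine generates such a word from a blank tape.

For the alphabet $\{0,\dots,A-1\}$ with blank $0$, encode each half-tape $(c_i)_{i\ge1}$ by $\sum_i2c_i(2A)^{-i}$. Encode the control states by distinct rationals in $[0,1]$. A machine step is then affine on each of finitely many disjoint closed rational boxes in $[0,1]^3$.

Including the $k+6$ registers, we obtain disjoint boxes $K_j\subset W$ and continuous rational semialgebraic updates $\Gamma_j:P\times W\to\mathbb R^d$. Choose a positive rational $\delta$ below the distances between the boxes. Let $\Gamma(p,w)$ be the nearest point of $W$ to
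$$
\sum_j\max\{0,1-\operatorname{dist}(w,K_j)/\delta\}\,\Gamma_j(p,w).
$$
This map is continuous and has the required orbit. ∎

### 4.2 Restarts and Continuity of the Total Duration

Summing (2) along an arbitrary orbit of $\Gamma$ would give no control over corrupted initial points. We therefore recompute each term from $w^0$.

A *configuration* is $(\mu,R,c,w)$, with weight $\mu\in(0,1]$, real index $R\ge1$, countdown $c\in[0,R]$, and $w\in W$. Its successor is
$$
\mu^+=\mu\min\{1,|2c-1|\},\qquad
(R,c,w)^+=\begin{cases}(R,\ \max\{c-1,0\},\ \Gamma(p,w))&c>1/2,\\ (R+1,\ R+1,\ w^0)&c\le1/2.\end{cases}
$$
The second case is a *restart*. With $z$ the last coordinate of $w$, the step has duration
$$
\theta=\mu\left(\frac1{R(R+1)^2}+\max\{0,1-2c\}\,\frac zR\right).\tag{3}
$$
Encode the configuration by
$$
y=(\mu/R)^L\,(1,\ \mu,\ 1/R,\ c/R,\ w)\in\mathbb R^\ell.
$$
The set $Y$ of all codes, together with $0$, is a polynomial image of a cube and so is compact and semialgebraic. Let $\Phi(p,y)$ be the code of the successor, or $0$ if $\mu^+=0$. Set $\Phi(p,0)=0$ and $\theta(0)=0$. Then
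$$
|\Phi(p,y)|_\infty\le|y|_\infty=y_1,\qquad \tfrac14\,y_1^{3/L}\le\theta(y)\le2\,y_1^{1/L}.\tag{4}
$$

Both maps are semialgebraic and continuous. Indeed, a nonzero code determines its configuration continuously, both branches of $\Phi$ tend to $0$ as $c\to1/2$, and (4) gives continuity at $y=0$. Let $y^0$ be the code of $(1,1,1,w^0)$.

**Lemma 7.** *Every orbit of $\Phi(p,\cdot)$ tends to $0$, and the sum $\tau(p,y)$ of $\theta$ along the orbit of $y$ is finite. Moreover, $\tau(p,y^0)=\varphi(p)$. If $\varphi$ is continuous, then $\tau$ is continuous on $P\times Y$.*

**Proof.** Call the steps with a common index $R$ a *round*. From $y^0$, the countdown is always an integer, so $\mu$ remains $1$. Round $R$ consists of $R$ applications of $\Gamma$ and one restart. It lasts $1/(R(R+1))+z_R(p)/R$. Summation over $R\ge1$ gives $\varphi(p)$ by (2).

Now start from any configuration with index $R$, and put $\nu(R):=\lceil R-1/2\rceil\le2R$. A round of index $R'$ has at most $\nu(R')+1\le2(R'+1)$ steps. Thus the orbit reaches $0$ or its index tends to infinity. The first terms in (3) sum to at most
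$$
\sum_{j\ge0}\frac{2}{(R+j)(R+j+1)}=\frac2R.
$$

The second term occurs only at restarts, and contributes at most $1/R$ in the first round. A later round, of index $R'=R+j$, begins with $c=R'$ and $w=w^0$. If it reaches its restart, it does so after exactly $\nu(R')$ applications of $\Gamma$. Its contribution is therefore at most $2z_{\nu(R')}(p)/\nu(R')$. The integers $\nu(R')$ are distinct and exceed $R$, so
$$
\tau(p,y)\le\frac3R+2\sum_{i>R}\frac{z_i(p)}{i}.\tag{5}
$$

If $\varphi$ is continuous, Dini's theorem makes (2) converge uniformly. The right side of (5) then tends to zero uniformly in $p$ as $R\to\infty$. After a number of steps depending only on $R_0$, every orbit is at $0$ or has index at least $R_0$. Hence the series defining $\tau$ converges uniformly on $P\times Y$, and its terms are continuous. ∎

### 4.3 Interpolation and Reduction to a Single Input

Let $\beta(\sigma):=\sigma^{N+1}(1-\sigma)^{N+1}$ and $\chi(\sigma):=\int_0^\sigma\beta\big/\int_0^1\beta$. With $y,y^+$ ranging over $\mathbb R^\ell$, consider the open sets
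$$
\mathcal M_0:=\{(y,\lambda):y_1>0,\ \lambda\in\mathbb R\},\qquad
\mathcal M_1:=\{(y,y^+,\theta,\lambda):y_1>0,\ 0<\lambda<\theta\}.
$$
The variable $\lambda$ represents time elapsed in a step. Writing $\sigma=\lambda/\theta$, define maps into $\mathbb R^\ell\times\mathbb R\times\mathbb R^{2\ell+2}$ by
$$
\begin{aligned}
\zeta_0(y,\lambda)&:=(y,\ \lambda y_1,\ 0),\\
\zeta_1(y,y^+,\theta,\lambda)&:=(1-\chi(\sigma))\,\zeta_0(y,\lambda)+\chi(\sigma)\,\zeta_0(y^+,\lambda-\theta)\\
&\qquad+\big(0,\ 0,\ \beta(\sigma)(y,y^+,\theta y_1,\sigma y_1)\big).
\end{aligned}
$$
Each $\zeta_i$ has a smooth left inverse on $\mathcal M_i$. For $\zeta_1$, ratios of entries in the third block give $\theta$ and $\sigma$, and then $y$ and $y^+$.

Let $Z_i:=(\zeta_i,\partial_\lambda\zeta_i,\dots,\partial_\lambda^N\zeta_i)$, and denote vectors of this format by $v=(v_0,\dots,v_N)$. At $\lambda=0$ and $\lambda=\theta$, the formula for $Z_1$ gives $Z_0(y,0)$ and $Z_0(y^+,0)$, respectively. Call $Z_0(y,0)$ with $y_1>0$ a *knot*. Let $E$ consist of $0$, the knots, and $Z_1(\mathcal M_1)$. The entry $v_0$ determines $v\in E$, and its third block is nonzero exactly on $Z_1(\mathcal M_1)$.

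For a polynomial $a:\mathbb R\to\mathbb R^{3\ell+3}$, define
$$
(\Lambda_sv)_j:=\sum_{i=0}^j\binom ji\,a^{(j-i)}(s)\cdot v_i,\qquad 0\le j\le N.
$$
This is Leibniz's rule for the derivatives of the scalar signal $a\cdot\zeta$. Let $\bar\Lambda_s$ consist of the components with $j<N$.

**Lemma 8.** *There is a rational polynomial $a$, depending only on $k$, such that for every $s\in\mathbb R$ the map $\bar\Lambda_s$ is injective on $E$, and $\bar\Lambda_s\circ Z_i$ is an immersion on $\mathcal M_i$ for $i=0,1$.*

**Proof.** Let $Q$ consist of the differences of distinct points of $E$ and the images of nonzero tangent vectors under the derivatives of $Z_0$ and $Z_1$. This set is semialgebraic of dimension at most $4\ell+4$. Every $v\in Q$ has $v_0\ne0$.

Let $\mathcal A$ be the space of polynomials $a$ of degree below $N$. For fixed $(s,v)\in\mathbb R\times Q$, the linear map $a\mapsto\bar\Lambda_sv$ is onto $\mathbb R^N$, since its $j$-th component is $a^{(j)}(s)\cdot v_0$ plus terms in lower derivatives of $a$. Hence the triples $(s,v,a)$ with $\bar\Lambda_sv=0$ form a set of dimension at most
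$$
4\ell+5+\dim\mathcal A-N<\dim\mathcal A.
$$
Its projection to $\mathcal A$ is nowhere dense, and any rational $a$ outside it works. ∎

For $y\in Y\setminus\{0\}$ and $\sigma\in[0,1]$, set
$$
\pi(p,y,\sigma):=\big(p,\ Z_1(y,\Phi(p,y),\theta(y),\sigma\theta(y))\big).
$$
For fixed $p$, we call this curve the *arc* of $y$. By (4), on this arc and for $j\le N+1$,
$$
|\partial_\lambda^j\zeta_1|\le K\,y_1\,\theta(y)^{-j}\le4^{N+1}K\,y_1^{1/L},\tag{6}
$$
where $K$ depends only on $k$. Thus $\pi$ extends continuously by $\pi(p,0,\sigma):=(p,0)$. Its image $S\subset P\times E$ is compact and semialgebraic.

The *itinerary* of $(p,v)\in S$ finishes the current arc with $\dot\lambda=1$, follows the arcs of the successive iterates, and then remains at $0$. By (6) and Lemma 7, it is Lipschitz and satisfies $\dot v_j=v_{j+1}$ for $j<N$. It first reaches $0$ at time
$$
\hat\tau(\pi(p,y,\sigma)):=\tau(p,y)-\sigma\theta(y).\tag{7}
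$$
This is well defined, because the identifications made by $\pi$ are generated by $\pi(p,y,1)=\pi(p,\Phi(p,y),0)$ and $\pi(p,0,\sigma)=(p,0)$. A continuous surjection between compact metric spaces is a quotient map, so $\hat\tau$ is continuous whenever $\varphi$ is.

Using (6), scale $a$ by a positive rational depending only on $k$ so that, along all itineraries, the last component of $\Lambda_{s+t}v(t)$ is $1$-Lipschitz while $s+t\in[0,3]$. Let $\xi^*(s)$ be the zero-input trajectory of the chain of integrators in (1) with $\xi^*(0)=\Lambda_0Z_0(y^0,0)$. Define
$$
\Psi(p,s,v):=\big(p,\ s,\ 1,\ \Lambda_sv-\xi^*(s)\big),\qquad (p,v)\in S,\ \ s\in[0,3].
$$
By Lemma 8, $\Psi$ is a homeomorphism onto its image $C_1$. Let $\mathcal H_\varphi$ have the dynamics (1) and
$$
C:=C_1\cup\big(P\times[0,3]\times\{0\}\times\{0\}\big),\qquad D:=\{\Psi(p,s,v):v=0\text{ or }s=3\}.
$$
This system is compact semialgebraic, of dimension $k+N+3=5k+61$. It is rational when $\Gamma$ and $w^0$ are.

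The input in (1) is free, so we must exclude flows that pause at a knot or slide from one arc to another.

**Lemma 9.** *The flows of $\mathcal H_\varphi$ in $C_1$ are exactly the curves $\Psi(p,s+t,v(t))$ with $s+t\le3$ and $v$ an itinerary.*

**Proof.** These curves are flows by Leibniz's rule and the scaling of $a$. Conversely, every flow in $C_1$ has this form for some continuous $v$. The function $\eta(t):=\Lambda_{s+t}v(t)$ is Lipschitz and satisfies $\dot\eta_j=\eta_{j+1}$ for $j<N$.

Suppose that $v(t)=Z_i(\omega(t))$ on an interval, with $\omega(t)\in\mathcal M_i$. Then $\omega$ is continuous. The map $(s,\omega)\mapsto(s,\bar\Lambda_sZ_i(\omega))$ is an immersion and has smooth local left inverses, so $\omega$ is locally Lipschitz. Let $\mathbf e$ be the unit vector in the $\lambda$ direction. Differentiation gives, almost everywhere,
$$
\dot\eta_j=\eta_{j+1}+\big(\Lambda_{s+t}\,DZ_i(\omega)(\dot\omega-\mathbf e)\big)_j,\qquad j<N.
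$$
Lemma 8 implies $\dot\omega=\mathbf e$. This has two consequences.

(i) The curve $v$ cannot remain among the knots on an interval, since $\lambda=0$ there.

(ii) On each component of the relatively open set $U:=\{t:v(t)\in Z_1(\mathcal M_1)\}$, the curve follows one arc with $\dot\lambda=1$.

It suffices to show that $v$ follows its itinerary just after each nonterminal time $t_0$. For $t_0\in U$, this is (ii). For the other cases, let $\kappa(v)$ be the first coordinate of $v_0$. On the arc of $y$ it equals $(1-\chi)y_1+\chi y_1^+\le y_1$. It is nonincreasing along itineraries, and vanishes on $S$ only at $v=0$.

Suppose that $v(t_0)$ is a knot. Near $t_0$, the value $\kappa(v(t))$ is bounded away from zero. By (4), so are the durations of the arcs visited. Choose a small $\delta>0$ below these durations. A component of $U$ with both endpoints in $[t_0,t_0+\delta)$ would traverse a whole arc, which is impossible. By (i), therefore, $(t_0,t_0+\delta)$ lies in one component of $U$. The corresponding arc starts at $v(t_0)$, as required.

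Finally, suppose that $v(t_0)=0$ and $v(t_1)\ne0$ for some $t_1>t_0$. After its last zero before $t_1$, the curve follows itineraries, so $\kappa(v(t))$ is nonincreasing there. This contradicts continuity at that zero. ∎

### 4.4 Characterization of the Optimal Cost and of Optimal Solutions

A *realization* of $\varphi$ consists of a compact semialgebraic $\mathcal H$, a continuous semialgebraic $V$, a horizon $(T,J)$, and an affine map $\iota:P\to C\cup D$ such that
$$
h(\iota(p),T,J)=\varphi(p)\qquad\forall p\in P.
$$
It is *well-posed* if $\mathcal H$ is nominally inner well-posed and every $(\iota(p),T,J)$ is regular. It is *rational* if $\mathcal H,V,T,\iota$ are.

**Theorem 10 (Characterization of the Optimal Cost).** *Let $\varphi:P\to[1,2]$.*

*(a) It has a realization if and only if it is lower semicontinuous.*

*(b) It has a well-posed realization if and only if it is continuous.*

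*(c) In either case, the realization can be chosen rational if and only if $\varphi$ is also lower semicomputable.*

*One can always use $\mathcal H_\varphi$, with $V=s$, $(T,J)=(4,1)$, and $\iota(p)=(p,0,1,0)$. For lower semicontinuous $\varphi$, this system is nominally inner well-posed if and only if $\varphi$ is continuous.*

**Proof.** Necessity in (a)–(c) is Proposition 5.

Let $\varphi$ be lower semicontinuous. By Lemma 9, the flow from $\Psi(p,s,v)$ is unique and can continue for exactly $3-s$ units of time. It lies in $D$ precisely at the times in
$$
I(p,s,v):=\big[\min\{\hat\tau(p,v),\,3-s\},\ 3-s\big].\tag{8}
$$
A jump at time $t$ leads to $(p,s+t,0,0)$. From there the state remains constant for all time and cannot jump again.

We have $\iota(p)=\Psi(p,0,Z_0(y^0,0))$. By (7) and Lemma 7, the possible jump times from this point form $[\varphi(p),3]$. Hence $h(\iota(p),4,1)=\varphi(p)$. All maximal solutions from $\iota(p)$ are complete and jump by time $3$, so the triple is regular. By Proposition 5(b), nominal inner well-posedness of $\mathcal H_\varphi$ forces $\varphi$ to be continuous.

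Conversely, let $\varphi$ be continuous, and take a solution $x$ and a sequence of initial conditions as in Definition 2. If $q=0$ initially, constant solutions suffice. Otherwise the initial conditions eventually lie in $C_1$. Extend the flows from them as constants once $s=3$. These functions are uniformly Lipschitz, and each subsequential limit is the similarly extended flow from $x(0,0)$, by outer well-posedness and uniqueness. Hence they converge uniformly.

If $x$ ends at time $t^*$ without jumping, stop the $i$-th flow at $\min\{t^*,3-s_i\}$. If $x$ jumps at $t^*$, let the $i$-th solution jump at the point of its interval (8) nearest to $t^*$, and then flow for as long as $x$ does after its jump. Since $\hat\tau$ is continuous, these jump times tend to $t^*$. In both cases the solutions converge graphically to $x$.

Sufficiency in (c) follows from the last assertion of Lemma 6. ∎

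Under the hypotheses of [4, Section 4.2], the optimal terminal states form a mapping with closed graph. A standard distance penalty now shows that their projections obey no further restriction.

**Theorem 11 (Optimal Solutions).** *Let $\varphi:P\to[1,2]$ be continuous, and let $\mathcal O:P\rightrightarrows[0,1]^{k'}$ have closed graph and nonempty values. Then $\varphi$ has a well-posed realization with $(T,J)=(4,2)$ in which $k'$ coordinates of the terminal state map the optimal solutions from $\iota(p)$ bijectively onto $\mathcal O(p)$.*

**Proof.** Let $\delta(p,p')$ be the distance from $(p,p')$ to the graph of $\mathcal O$ in the maximum norm. Put
$$
\psi(p,p'):=\tfrac12\big(1+\varphi(p)+\delta(p,p')\big)\in[1,2].
$$
Enlarge the jump set of $\mathcal H_\psi$ by the points $\iota(p):=((p,0),0,2,0)$. From $\iota(p)$, allow jumps to $((p,p'),0,1,0)$ for every $p'\in[0,1]^{k'}$.

The new points are separated from the old ones, and nearby new points can select the same $p'$. Thus nominal inner well-posedness is preserved. The triples $(\iota(p),4,2)$ are regular. With $V=2s-1$, the least cost after selecting $p'$ is $\varphi(p)+\delta(p,p')$, and exactly one solution attains it. This cost is minimal precisely for $p'\in\mathcal O(p)$. ∎

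## 5 Remarks on Continuous Approximation of the Optimal Cost and Tests for Inner Well-Posedness

Suppose that $h(x_0,T,J)<\infty$, and let
$$
h_\varepsilon(x):=\inf\{h(x,T',J):T'\ge0,\ |T'-T|\le\varepsilon\}.
$$
Call a class-$\mathcal K$ function $\alpha$ *admissible* at $(x_0,T,J)$ if $h_\varepsilon(x)\to h(x_0,T,J)$ as $\varepsilon\downarrow0$ with $x\in C\cup D$ and $|x-x_0|\le\alpha(\varepsilon)$. For nominally inner well-posed systems in our class, such a function exists by [4, Section 5].

**Theorem 12 (No General Rate).** *For every class-$\mathcal K$ function $\bar\alpha$, there are a nominally inner well-posed $\mathcal H_\varphi$, with $k=1$, and a triple of finite optimal cost at which every admissible $\alpha$ satisfies $\alpha(\varepsilon)<\bar\alpha(\varepsilon)$ for all small $\varepsilon>0$.*

**Proof.** We may assume that $\bar\alpha$ is unbounded. Take $\varphi(p):=1+\min\{1,2\bar\alpha^{-1}(p)\}$ and the triple $(\iota(0),1,1)$, whose optimal cost is $1$. For small $\varepsilon$, no solution from $\iota(\bar\alpha(\varepsilon))$ jumps before time $1+2\varepsilon$. Thus $h_\varepsilon$ is infinite at this point, whose distance from $\iota(0)$ is $\bar\alpha(\varepsilon)$. ∎

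The single input in (1) cannot be removed. This follows from a routine o-minimality argument, of the kind used for hybrid systems in [17].

**Proposition 13.** *Let $\mathcal H$ be compact semialgebraic, with $F$ single valued and polynomial. Then $h(\cdot,T,J)$ is Hölder continuous on each compact semialgebraic set on which it is finite and continuous. If $\mathcal H$ is nominally inner well-posed, some power of $\varepsilon$ is admissible at each triple of finite optimal cost.*

**Proof.** We use three facts about globally subanalytic sets and functions [18]. They are closed under first-order definitions. A continuous such function on a compact set is Hölder continuous. A positive such function on $(0,1]$ exceeds some power of its argument near zero.

For small $\delta>0$, the flow of $F$ is analytic near $C\times[0,\delta]$, so its restriction to this set is globally subanalytic. A solution with $J$ jumps and ordinary time at most $T+1$ consists of a bounded number of jumps and of flows in $C$ of duration at most $\delta$. Hence $h(\cdot,\cdot,J)$ is globally subanalytic where finite on this time range. This proves the first assertion.

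For $\varepsilon\in(0,1]$, let $r(\varepsilon)$ be the supremum of the radii $r\le1$ for which $h_\varepsilon\le h(x_0,T,J)+\varepsilon$ on $(x_0+r\mathbb B)\cap(C\cup D)$. Lemma 4, applied to an optimal solution, gives $r(\varepsilon)>0$. This function is globally subanalytic, so it exceeds a power of $\varepsilon$ near zero. By lower semicontinuity of $h$, that power is admissible. ∎

The last assertion of Theorem 10 also determines how difficult the well-posedness hypothesis is to verify.

**Theorem 14 (Complexity of Inner Well-Posedness).** *Nominal inner well-posedness of rational compact semialgebraic systems, given by defining formulas, is $\Pi^0_3$-complete. Hardness holds for the fixed dynamics (1) in dimension $66$.*

**Proof.** For $x_0\in C\cup D$ and a vector $\Theta$ of the format of an $m$-sample with $J$ jumps, let
$$
f_l(x_0,\Theta):=\min\Big\{1,\ \inf_{\Theta'\in\Sigma^l_{J,m}}\big(|\Theta'-\Theta|+l\,|\Theta'_{0,0}-x_0|\big)\Big\}.
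$$
These functions are continuous and semialgebraic, with computable defining formulas. By Lemma 3 and compactness, they increase to
$$
f(x_0,\Theta):=\min\big\{1,\ \operatorname{dist}\big(\Theta,\{\Theta'\in\Sigma_{J,m}:\Theta'_{0,0}=x_0\}\big)\big\}.
$$
In particular, $f$ is lower semicontinuous. By Lemma 4, nominal inner well-posedness is equivalent to upper semicontinuity, hence to continuity, of $f$ for all $J,m$. By Dini's theorem, this is equivalent to
$$
\forall J\ge0,\ m\ge1,\ i\ge1\quad\exists l\quad\forall l'\ge l:\qquad f_{l'}-f_l\le1/i\ \text{ on }(C\cup D)\times i\mathbb B.
$$
The final condition is decidable, so the property is $\Pi^0_3$.

For hardness, let $A$ be a $\Pi^0_3$ set. Finiteness of a computably enumerable set is $\Sigma^0_2$-complete [19]. Thus there are uniformly enumerable sets $X_{e,j}$ such that $e\in A$ exactly when all $X_{e,j}$, $j\ge1$, are finite. Let $n_j\in\mathbb N\cup\{\infty\}$ be their cardinalities. With $\infty\cdot0=0$, define
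$$
\varphi(p):=1+\sum_{j\ge1}2^{-j}\min\{1,n_jp\},\qquad p\in[0,1].\tag{9}
$$
This function is lower semicomputable uniformly in $e$, so formulas for $\mathcal H_\varphi$ can be computed from $e$. If all $n_j$ are finite, $\varphi$ is continuous. If some $n_j$ is infinite, $\varphi$ is discontinuous at zero. By Theorem 10, $\mathcal H_\varphi$ is nominally inner well-posed exactly when $e\in A$. ∎

The Bouligand and Dubovitsky–Miliutin cones have first-order definitions, so any first-order condition built from them is decidable on rational semialgebraic data. By Theorem 14, neither a finite list nor a computable infinite list of such conditions is equivalent to nominal inner well-posedness. Conditions of this kind therefore cannot replace the knowledge of solutions used in [3].

## 6 Examples

Each system below is rational, has the dynamics (1) with $k=1$, and is outer and nominally inner well-posed.

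### 6.1 A Nowhere Differentiable Optimal Cost

Let $\varphi(p):=1+\sum_{j\ge0}2^{-j}\operatorname{dist}(2^jp,\mathbb Z)$, a shift of Takagi's continuous nowhere differentiable function. Its partial sums are nondecreasing, rational, and piecewise affine. Theorem 10 gives a rational well-posed realization.

### 6.2 A Noncomputable Optimal Cost

Let $X\subset\{1,2,\dots\}$ be computably enumerable and undecidable, and take the constant $\varphi:=1+\sum_{j\in X}4^{-j}$. The problem for $\mathcal H_\varphi$ at $(\iota(0),4,1)$ meets every hypothesis of the continuity theorem in [4]. Nevertheless, no algorithm approximates its optimal cost to arbitrary prescribed accuracy, since such an algorithm would decide $X$.

### 6.3 A Tolerance below Every Computable Rate

In (9), let $n_j$ be the longest running time of a halting two-symbol Turing machine with $j$ states on a blank tape. This sequence is nondecreasing, can be approximated from below, and eventually exceeds every computable sequence [20]. Since $\varphi(1/n_j)\ge1+2^{1-j}$, the argument for Theorem 12 shows that every admissible $\alpha$ at $(\iota(0),1,1)$ satisfies $\alpha(2^{-j})<1/n_j$ for all large $j$.

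## 7 Conclusion

On a cube of initial conditions and at a regular horizon, continuity is the only restriction that well-posedness places on the optimal cost of a compact semialgebraic hybrid system. This remains true for linear dynamics with one input and one jump. Rates and certified error bounds therefore need additional hypotheses, and inner well-posedness itself has no complete first-order test.

The construction uses a lower-dimensional flow set, and its state dimension has not been optimized. We do not know whether the same conclusions hold when the flow set in each mode is the closure of its interior.
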